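# Minimum Mean Estimation via a Single Third Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum mean estimation (MME) asks which of $m$ distributions has the smallest mean, given $n$ samples from each. It is one of two components of the true K-medoids error. Babu, Agarwal, Babu and Chandrasekaran bounded its expected relative error by $C_7\,m^{1/3}/n^{2/3}$, using a long argument built on the non-uniform Berry–Esseen theorem. We give a short proof from Taylor's formula and the inequalities of Hölder, Minkowski and Jensen. It yields the same explicit constant over their whole parameter range. It needs neither continuous cdfs nor independence between the $m$ samples.

## 1 Introduction

K-medoids [4] clusters data by choosing $K$ centers that minimize the average distance to the nearest center. In practice each candidate set of centers is scored on a finite sample, and the best score wins. The winner need not be the best candidate for the underlying distribution. Babu et al. [1] isolate this loss as the MME error. Their main theorem bounds it by $C_7\,m^{1/3}/n^{2/3}$, and they convert this into a sample size for a given tolerance.

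Two features make the problem delicate. The distributions may have heavy tails. Their variances may also grow with their means, so there is no common variance bound. The proof in [1] handles both by estimating, for every possible gap, the probability that a worse candidate beats the best one. We avoid these probabilities altogether. This paper contributes:

- A bound that splits the error into two factors: the noise level of the winner and the largest standardized deviation.
- An elementary estimate of each factor, which together prove the main theorem of [1] and its tolerance form. No result of [1], Berry–Esseen theorem or concentration inequality is assumed.
- Weaker hypotheses, at no extra cost. In particular, all candidates may be scored on one shared sample.

Section 3.4 compares the argument with earlier work and credits its ingredients.

## 2 Problem Formulation

Write $x_+=\max(x,0)$ and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Let $G$ be a standard normal variable and $\phi$ its density. The model and the constants are those of [1].

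**Definition 1 (Power-Variance Family).** Fix $\alpha,\gamma>0$, $\beta\ge0$ and $k\ge-\alpha\gamma^\beta$. Each distribution in the family $\mathcal F$ has a mean $\mu\ge\gamma$, a positive variance equal to $\alpha\mu^\beta+k$, and kurtosis at most $\kappa^{\mathrm{UB}}$.

**Definition 2 (MME Error).** For $i=1,\dots,m$, let the row $Y_{i1},\dots,Y_{in}$ be iid from a member of $\mathcal F$ with mean $\mu_i$ and variance $\sigma_i^2$. Different rows may be dependent in any way. Label the rows so that $\mu_1$ is the smallest mean. Let $\hat\mu_i$ be the average of row $i$, and let $I$ minimize $\hat\mu_i$, with ties broken by any rule. The expected relative error is
$$\epsilon:=\frac{\mathbb E\mu_I-\mu_1}{\mu_1}.$$

**Definition 3 (Constants).** Let $C_1:=1+2k_+/(\alpha\gamma^\beta)$. Define $\delta_c$ and $C_2>0$ by
$$
\begin{aligned}
\delta_c&:=\max(1,\,C_1^{1/\beta}-1), & C_2^{-2}&:=2\alpha\gamma^{\beta-2}(2\delta_c)^\beta &&\text{if }\beta>0,\\
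\delta_c&:=\infty, & C_2^{-2}&:=\alpha\gamma^{-2}(1+C_1) &&\text{if }\beta=0.
\end{aligned}
$$
Let $C_4$ be any number with $C_4\ge8$, and set
$$C_5:=\max(3,\kappa^{\mathrm{UB}})^{3/4},\qquad C_6:=C_4C_5,\qquad C_7:=\frac{3\,C_6^{1/3}}{2^{1/3}C_2}.$$

In [1], $C_4$ is Paditz's constant $31.935$ in the non-uniform Berry–Esseen theorem [8]. Here it is only a parameter. The range $C_4\ge8$ also covers the later refinements of that constant known to us, which exceed $17$ (see [10]).

## 3 Results on MME Error

This section presents:

- The two-factor bound on $\epsilon$
- The resulting convergence rate and sample size

All proofs are in the appendices.

### 3.1 $\epsilon$ Decomposition

**Definition 4 (Standardized Deviations).**
$$S_i:=\frac{\sqrt n\,(\mu_i-\hat\mu_i)}{\sigma_i},\qquad M:=\max(0,S_1,\dots,S_m).$$

**Proposition 1 (Two-Factor Bound).**
$$\epsilon\le\frac{\|\sigma_I\|_{3/2}}{\mu_1}\cdot\frac{\|M\|_3}{\sqrt n}.$$

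The two factors explain the exponents in [1]. The norm $\|M\|_3$ is controlled by a Gaussian term and a term of order $(m/\sqrt n)^{1/3}$. The latter gives the rate $m^{1/3}/n^{2/3}$. The quantity $\sigma^{3/2}$ grows like $\mu^{3\beta/4}$, which is concave exactly when $\beta\le4/3$. In that range Jensen's inequality bounds the first factor in terms of $\epsilon$ itself.

### 3.2 Error Bounds

**Theorem 1 (Error Convergence Rate).** *Let $\beta\le4/3$. Suppose a real number $N\in(0,n]$ satisfies*
$$N\ge\frac{2\,(C_6m)^{1/2}}{(C_2\delta_c)^{3/2}}\tag{1}$$
*and*
$$NL^3\le2C_6^2m^2,\qquad\text{where } L:=\frac16\log\frac{32\,m^4N}{\pi^3C_6^2}.\tag{2}$$
*Then*
$$\epsilon<C_7\,\frac{m^{1/3}}{N^{2/3}}.$$

Taking $N=n$ gives [1, Theorem 4]. Condition (1) is one of its three lower bounds on $n$, and we do not use the other two. Condition (2) is the union of its two alternative hypotheses, which are the cases $L>0$ and $L\le0$. Allowing $N<n$ takes care of rounding in the next result.

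**Theorem 2 (Sample Size for a Given Tolerance).** *Let $\beta\le4/3$ and $0<p\le150\,\delta_c$. Suppose*
$$m\ge\frac{675\,\Lambda^2}{8\,C_2C_6\,p},\qquad\text{where }\Lambda:=\frac13\log\frac{2400\,m^3}{\pi^2C_2C_6\,p}.\tag{3}$$
*Then $\epsilon<p/100$ for every integer*
$$n\ge2\,(C_6m)^{1/2}\Big(\frac{150}{C_2\,p}\Big)^{3/2}.\tag{4}$$

The smallest such $n$ gives [1, Theorem 5]. That theorem assumes $m>m_{\min}$, where $m_{\min}$ is defined through four inequalities, the last of which is (3). We read this hypothesis as the proof in [1] uses it: $m$ itself satisfies the four inequalities.

The hypothesis cannot mean only that $m$ exceeds the infimum of their real solutions. For the family $\mathcal N(\mu,1)$, $\mu\ge1$, that infimum tends to $0$ with $p$. Yet two independent rows with means $1$ and $1+n^{-1/2}$ have error of order $n^{-1/2}\asymp p^{3/4}$, which exceeds $p/100$ for small $p$.

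### 3.3 Example

**Example 1 (1-medoid of a Gaussian).** As in [1], score a candidate $x\in\mathbb R$ by its squared distance to standard normal data. Then $(\alpha,\beta,\gamma,k)=(4,1,1,-2)$ and $\kappa^{\mathrm{UB}}=15$, so $\delta_c=1$ and $C_2=1/4$. Take $C_4=8$. If $n\ge125\sqrt m$ and (2) holds with $N=n$, Theorem 1 gives $\epsilon<38\,m^{1/3}/n^{2/3}$. This holds for any $m$ fixed candidates, even when all are scored on the same $n$ data points.

### 3.4 Related Work

The only earlier proof of these bounds that we know is in [1, Appendices B–D]. It first bounds a two-mean z-score by a piecewise function. It then applies the non-uniform Berry–Esseen theorem [8] to differences of samples and inverts two tail bounds. Finally it sums over the candidates and optimizes a threshold. Our proof has none of these steps. The main saving is that we compare with a Gaussian through the smooth function $(x-s)_+^3$ rather than through a cdf, so Taylor's formula suffices.

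The ingredients have precedents. Lemma 1 is proved by Lindeberg's replacement method [6]. Sharper forms of it are due to Tyurin [12] and Pinelis [9, inequality (4)], but we do not need them. Bounding a maximum by a threshold plus a sum of excesses is a classical device; see Lai and Robbins [5].

Proposition 1 is closest to the selection bias bounds of Russo and Zou [11] and Jiao, Han and Weissman [3], which also contain a norm of $\sigma_I$. The unequal-variance bound in [11] assumes sub-Gaussian tails. With third moments, [3, Theorem 3] gives the order $m^{1/3}/n^{1/2}$. Feeding a variance bound back into the error is familiar from margin conditions in model selection; see Mitchell and van de Geer [7].

Chang [2] proves worst-case maximal inequalities for heavy-tailed averages by truncation and exponential inequalities. Those bounds concern the first moment of the maximum under a common variance bound. The growing variances here lead us to its third moment instead.

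Our contribution is to combine these ideas through the exponents $3$ and $3/2$, and to show that this alone recovers the bounds of [1] with their constants.

## 4 Conclusions

The MME rate follows from one third moment bound and the concavity of $\mu^{3\beta/4}$. Kurtosis enters only to bound a third absolute moment. We leave two questions open: (i) whether an equally short fourth moment argument gives a better rate and a larger range of $\beta$, and (ii) how to treat candidates that depend on the scoring sample.

## A MME Error Analysis

*Proof of Proposition 1.* Since $\hat\mu_I\le\hat\mu_1$ and $\mathbb E\hat\mu_1=\mu_1$,
$$\mu_1\epsilon=\mathbb E(\mu_I-\hat\mu_1)\le\mathbb E(\mu_I-\hat\mu_I)\le\frac{\mathbb E(\sigma_IM)}{\sqrt n}.$$
Apply Hölder's inequality with exponents $3/2$ and $3$. ∎

## B The One Mean Case

**Lemma 1 (Gaussian Comparison).** *For every $i$ and every real $s$,*
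$$\mathbb E(S_i-s)_+^3\le\mathbb E(G-s)_+^3+\frac{2C_5}{\sqrt n}.$$

*Proof.* Let $h(x)=(x-s)_+^3$. Since $h''$ is $6$-Lipschitz, Taylor's formula gives
$$\big|h(w+y)-h(w)-h'(w)y-\tfrac12h''(w)y^2\big|\le|y|^3.$$
Write $S_i=\sum_jX_j$ with $X_j=(\mu_i-Y_{ij})/(\sigma_i\sqrt n)$. Let $G_1,\dots,G_n$ be iid $\mathcal N(0,1/n)$, independent of the $X_j$. Both $X_j$ and $G_j$ have mean $0$ and variance $1/n$. Since $\|\cdot\|_3\le\|\cdot\|_4$, both have third absolute moment at most $C_5n^{-3/2}$.

Put $W_j=\sum_{l<j}X_l+\sum_{l>j}G_l$. By telescoping,
$$\mathbb Eh(S_i)-\mathbb Eh(G)=\sum_{j=1}^n\mathbb E\big[h(W_j+X_j)-h(W_j+G_j)\big].$$
Expand each summand around $W_j$, which is independent of $(X_j,G_j)$. The terms of order at most two cancel in expectation. So each summand is at most $2C_5n^{-3/2}$. ∎

## C M-Mean Case

Subsection C.1 bounds $\|M\|_3$. Subsection C.2 bounds $\|\sigma_I\|_{3/2}$ and completes both theorems.

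### C.1 From One Mean to $m$ Means

**Lemma 2 (Third Moment of the Maximum).** *Let $m\ge2$ and $u>0$. If $4m\phi(u)\le u$ and $32C_5m\le u^3\sqrt n$, then $\|M\|_3\le\frac75u$.*

*Proof.* The ratio $u/\phi(u)$ is increasing in $u$, and by hypothesis it is at least $8$. Since $1.3/\phi(1.3)<7.6$, we have $u>1.3$. Hence $s:=u-1/u$ is positive.

For all real $t$ we have $\phi(u+t)\le\phi(u)e^{-ut}$. Taking $t=y-1/u$,
$$\mathbb E(G-s)_+^3=\int_0^\infty y^3\phi(s+y)\,dy\le\phi(u)\int_0^\infty y^3e^{1-uy}\,dy=\frac{6e\,\phi(u)}{u^4}.$$
Lemma 1 and the two hypotheses now give
$$\mathbb E(M-s)_+^3\le\sum_{i=1}^m\mathbb E(S_i-s)_+^3\le\frac{3e}{2u^3}+\frac{u^3}{16}\le\Big(\frac1u+\frac{2u}5\Big)^3.$$
For the last step, expand the cube as $(1+1.2u^2+0.48u^4)/u^3+0.064\,u^3$. For $u>1.3$ the numerator exceeds $4.3>3e/2$. By Minkowski's inequality,
$$\|M\|_3\le s+\|(M-s)_+\|_3\le\tfrac75u.\qquad∎$$

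### C.2 M-Mean Case: Main Results

*Proof of Theorem 1.* If $m=1$ then $\epsilon=0$, so let $m\ge2$.

**The maximum.** Set
$$u:=\Big(\frac{4C_6m}{\sqrt N}\Big)^{1/3},\qquad B:=C_7\frac{m^{1/3}}{N^{2/3}}=\frac{3u}{2C_2\sqrt N}.$$
Substitution gives $2C_6^2m^2/N=(u^2/2)^3$ and $e^L=\sqrt{8/\pi}\;m/u$. In these variables,
$$(1)\iff B\le\tfrac32\delta_c,\qquad\qquad(2)\iff L\le\tfrac12u^2\iff4m\phi(u)\le u.$$
Also $u^3\sqrt n\ge4C_6m\ge32C_5m$, so Lemma 2 applies. Put $r:=\epsilon/B$ and $\tau_i:=C_2\sigma_i/\mu_1$. Proposition 1 and $n\ge N$ give
$$r\le\tfrac{14}{15}\,\|\tau_I\|_{3/2}.\tag{5}$$
We must show that $r<1$.

**The noise level of the winner.** If $\beta=0$, then $C_2^{-2}=2(\alpha+k_+)/\gamma^2$. So $\tau_i^2\le\frac12$, and (5) finishes the proof.

Let $\beta>0$. Since $\mu_1\ge\gamma$ and $\beta\le2$,
$$\frac{\sigma_i^2}{\mu_1^2}\le\alpha\gamma^{\beta-2}\Big[\Big(\frac{\mu_i}{\mu_1}\Big)^\beta+\frac{C_1}2\Big].$$
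Multiply by $C_2^2$ and use $C_1\le(1+\delta_c)^\beta\le(2\delta_c)^\beta$. This gives
$$\tau_i^2\le\tfrac12v_i^\beta+\tfrac14,\qquad\text{where } v_i:=\frac{\mu_i}{2\delta_c\mu_1}.$$

Suppose $r\ge1$. Since $\delta_c\ge1$ and $B\le\frac32\delta_c$,
$$\mathbb Ev_I=\frac{1+rB}{2\delta_c}\le\frac12+\frac34r\le\frac54r.$$
The map $x\mapsto x^{3/4}$ is subadditive, and $3\beta/4\le1$. So by Jensen's inequality,
$$\mathbb E\tau_I^{3/2}\le2^{-3/4}(\mathbb Ev_I)^{3\beta/4}+4^{-3/4}\le\big(\tfrac54\cdot2^{-3/4}+4^{-3/4}\big)\,r<1.1\,r.$$
As $(14/15)^{3/2}<0.902$, inequality (5) yields $r^{3/2}<0.902\cdot1.1\,r<r$. This contradicts $r\ge1$. ∎

*Proof of Theorem 2.* Let $N$ be the right side of (4), so $N\le n$. Then (1) is exactly $p\le150\,\delta_c$. Substitution also gives
$$C_7\frac{m^{1/3}}{N^{2/3}}=\frac p{100},\qquad L=\frac34\Lambda,\qquad\Big(\frac{2C_6^2m^2}N\Big)^{2/3}=\frac{C_2C_6\,p\,m}{150}.$$
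Hence (3) says that $L^2\le(2C_6^2m^2/N)^{2/3}$, which implies (2). Theorem 1 gives $\epsilon<p/100$. ∎
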